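# On the Mutual Information Retained by Product Bins: An Entropy Power Inequality and the Gaussian Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*— Histogram estimates of the mutual information (MI) use bins that are product sets, although the partition need not be a grid. This work asks how much MI can be retained by $m\ge3$ such bins. For a nonsingular jointly Gaussian pair of any dimension, the answer is at most the Gaussian information bottleneck curve at rate $\log m$, and a tree of depth two comes within $5\sqrt{\log m\,\log\log m}$ nats of it. The upper bound rests on a new entropy power inequality for densities $a(x)b(y)\exp(x^TBy)$ with finite entropy and second moments, where $a$ and $b$ are otherwise arbitrary. Under these finiteness assumptions it contains Courtade's strong entropy power inequality. A more general form gives the exact high-rate loss for long blocks of i.i.d. pairs with a smooth positive density and positive local dependence on the unit square. It also follows that, for Gaussian sources and any total rate, interaction does not improve on one-way communication in testing against independence, or in key generation against an eavesdropper who sees only the messages.**

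## I. INTRODUCTION

Let $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ have joint distribution $P$, and put $Q=P_X\times P_Y$. Their mutual information (MI) is the divergence $I(X;Y)=D(P\|Q)$ [1]. A histogram estimate chooses a finite partition $\pi$ into product bins $A=A_1\times A_2$ and inserts empirical frequencies in

$$I_\pi=\sum_{A\in\pi}P(A)\log\frac{P(A)}{P_X(A_1)P_Y(A_2)}.\tag{1}$$

Grids need many cells before $I_\pi$ approaches the MI. For this reason Darbellay and Vajda [2] and Silva and Narayanan [3] use non-product partitions, in which only the individual bins are products. Strong consistency is proved in [3] by treating the sampling error and the approximation error $I(X;Y)-I_\pi$ separately. That analysis does not say how much the freedom to arrange the bins is worth. The relevant quantity is

$$I_m=\sup\{I_\pi:\ \pi\text{ has at most }m\text{ product bins}\}.\tag{2}$$

Results on restricted partitions come from distributed inference. Quantizing $X$ and then testing $Y$ is the one-way problem of Ahlswede and Csiszár [4], whose Gaussian solution is the information bottleneck curve [5]. Tree-structured partitions are interactive protocols. For these, Xiang and Kim [6] and Liu, Cuff and Verdú [7] characterize testing and key generation by optimizations with one auxiliary variable per message. For Gaussian coordinates with correlation $\rho$, Hadar *et al.* [8] show that trees satisfy $I_\pi\le\rho^2\log m$, which is the tangent of the one-way curve at rate zero. Courtade's strong entropy power inequality (EPI) [9] handles positive rates for two messages, but it requires additive Gaussian noise, a structure that further messages destroy. We know of no earlier evaluation of the Gaussian problem at positive rates for trees of arbitrary depth, or for partitions that are not trees.

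This work makes two contributions. The first is an EPI whose hypothesis survives conditioning on any product bin. If $X,Y\in\mathbb R^d$ have density $a(x)b(y)e^{x^TBy}$, with finite entropy and second moments, then

$$\frac1{N(X|Y)}\ \ge\ \frac1{N(X)}+|\det B|^{2/d}\,N(Y|X),\tag{3}$$

where $N$ denotes entropy power (Theorem 1). The second is the value of $I_m$ for every nonsingular Gaussian pair, up to a remainder $o(\log m)$ that is uniform in the dimension and the covariance (Theorem 2). Section V applies these results to the schemes of [3], to non-Gaussian sources, and to interactive communication.

The histogram results concern the approximation error only. The partitions that attain our bounds are built with knowledge of $P$.

## II. PRELIMINARIES

### A. Partitions with Product Bins

Logarithms are natural, and the factors of a bin are arbitrary Borel sets. A *grid* is the product of a partition of $\mathbb R^p$ and a partition of $\mathbb R^q$. A *tree partition* is obtained from the whole space by repeatedly splitting a bin along a finite partition of one of its two factors. In a *box partition*, each bin is a product of $p+q$ subsets of the line.

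### B. Product Channels

We call $W$ a *product channel* output if it is generated from $(X,Y)$ by a kernel $\alpha(x,w)\beta(y,w)\nu(dw)$. Such variables are called pseudotranscripts in [10]. Examples are the label of the product bin containing $(X,Y)$, and the transcript of a conversation between a party who knows $X$ and one who knows $Y$. Define

$$\begin{aligned}R(W)&=I(W;X,Y),\\ G(W)&=I(X;Y)-I(X;Y|W),\\ C(W)&=I(W;X|Y)+I(W;Y|X).\end{aligned}$$

We always assume that $I(X;Y)$ and $R(W)$ are finite. The chain rule gives

$$G(W)=I(W;X)+I(W;Y)-R(W),\qquad R(W)=G(W)+C(W).\tag{4}$$

Let $Q_W$ be the output law when the input is $Q$. Under $Q$, the variables $X$ and $Y$ remain independent given $W$. The divergence of a joint law from any product measure is at least its MI, so the chain rule for divergence gives

$$G(W)\ge D(P_W\|Q_W)\ge0.\tag{5}$$

In particular, the bin label of a partition $\pi$ satisfies $G(W)\ge I_\pi$ and $R(W)\le\log|\pi|$.

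### C. Entropy Power and a Covariance Inequality

A random vector is *regular* if it has a density, finite second moments and finite differential entropy $h$. Equivalently, its divergence from the standard normal law is finite. By the chain rule, regularity passes to subvectors, and to almost every conditional law given other coordinates or given a variable with which the vector has finite MI. For $Z\in\mathbb R^d$ put $N(Z)=e^{2h(Z)/d}/(2\pi e)$, and define $N(Z|T)$ in the same way from $h(Z|T)$.

Let $Z$ be real and regular, with density $f$ and distribution function $F$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. The *normal score* $S_Z=\Phi^{-1}\circ F$ is nondecreasing on $\{0<F<1\}$, and $S_Z(Z)$ is standard normal. Since $S_Z'=f/\varphi(S_Z)$ almost everywhere,

$$\mathbb E\log S_Z'(Z)=-\tfrac12\log N(Z).\tag{6}$$

Put $H_Z(z,z')=F(z\wedge z')\,(1-F(z\vee z'))$. We use Hoeffding's covariance formula [11] in the following form. If $u,v$ are nondecreasing and $u(Z)$, $v(Z)$, $u(Z)v(Z)$ are integrable, then

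$$\operatorname{Cov}(u(Z),v(Z))\ge\iint u'(z)v'(z')H_Z(z,z')\,dz\,dz'.\tag{7}$$

Indeed, for independent copies $Z_1,Z_2$ the covariance is $\mathbb E[(u(Z_2)-u(Z_1))(v(Z_2)-v(Z_1));Z_1<Z_2]$. Each increment is at least the integral of the derivative, and Tonelli's theorem gives (7).

**LEMMA 1:** Let $Z$ be real and regular, and let $u,v\ge0$ be such that $\log u(Z)$ and $\log v(Z)$ are integrable. Then

$$\iint u(z)v(z')H_Z(z,z')\,dz\,dz'\ge N(Z)\exp\{\mathbb E\log u(Z)+\mathbb E\log v(Z)\}.$$

*Proof:* For every real $g$,

$$(1-\Phi(g))\int_{-\infty}^g\Phi+\Phi(g)\int_g^\infty(1-\Phi)=\varphi(g).$$

Write $S=S_Z$. Because $S'=f/\varphi(S)$ and $S(Z)$ is standard normal, this identity says that $\int S'(z')H_Z(z,z')\,dz'=\varphi(S(z))$. Hence $k(z,z')=S'(z)S'(z')H_Z(z,z')$ is a probability density with both marginals equal to $f$. The integral in the lemma is at least the mean of $u(z)v(z')/(S'(z)S'(z'))$ under $k$. Jensen's inequality and (6) finish the proof. ∎

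## III. TREE-STRUCTURED CONSTRUCTION

This section converts a randomized protocol into a deterministic partition. It is a one-shot version of the achievability arguments of [4], [6], using rejection sampling as in [12].

A *protocol* is a sequence $W=(U_1,\dots,U_r)$ of Euclidean-valued messages. At step $l$, one of $X,Y$ is the sender's observation $T_l$ and the other is the receiver's observation $O_l$. The message $U_l$ is drawn from a kernel depending only on $T_l$ and the past $U^{l-1}$. Under $P$, define

$$\imath_l=\log\frac{dP_{U_l|T_l,U^{l-1}}}{dP_{U_l|U^{l-1}}},\qquad \jmath_l=\log\frac{dP_{U_l|O_l,U^{l-1}}}{dP_{U_l|U^{l-1}}}.$$

Then

$$\exp\sum_l(\imath_l+\jmath_l)=\frac{dP_{W|X}}{dP_W}\cdot\frac{dP_{W|Y}}{dP_W}.\tag{8}$$

We have $\sum_l\mathbb E\imath_l=R(W)$, and so $\sum_l\mathbb E\jmath_l=G(W)$ by (4).

**LEMMA 2:** Let $\kappa\ge1$ and $\tau_l\ge0$, and let $\theta_l$ be real numbers with $\sum_l\theta_l\ge0$. Put

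$$\epsilon=re^{-\kappa}+\mathbb P(\imath_l>\tau_l\text{ or }\jmath_l<\theta_l\text{ for some }l).$$

There is a tree partition of depth at most $2r$, with at most $(5\kappa)^r e^{\sum_l\tau_l}$ bins, such that

$$I_\pi\ge(1-\epsilon)\sum_l\theta_l-r\log(2\kappa)-\log2.$$

*Proof:* We build a random tree. At a node labeled $u^{l-1}$, draw $M_l=\lceil\kappa e^{\tau_l}\rceil$ independent candidates from $P_{U_l|U^{l-1}=u^{l-1}}$, each with an independent uniform mark in $[0,1]$. Split the sender's factor according to the first candidate whose mark is below $e^{\imath_l-\tau_l}\mathbf 1\{\imath_l\le\tau_l\}$. The piece where no candidate qualifies is a leaf. Split each other piece along the receiver's factor, according to whether $\jmath_l\ge\theta_l$. The part where this fails is a leaf, and the other part continues with label $u^l$.

Each step multiplies the number of bins by at most $2M_l+1\le5\kappa e^{\tau_l}$. Let $E$ be the union of the bins that survive all $r$ steps.

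Fix $(x,y)$ and average over the candidates at a node. Each qualifies with some probability $a\le e^{-\tau_l}$. The selected candidate therefore has the subprobability law $\eta\,\mathbf 1\{\imath_l\le\tau_l\}P_{U_l|T_l,U^{l-1}}$, where

$$\eta=e^{-\tau_l}\sum_{j=0}^{M_l-1}(1-a)^j\in[1-e^{-\kappa},\,2\kappa].$$

Let $\bar P$ and $\bar Q$ be the averages of $P(E)$ and $Q(E)$ over the tree. The lower bound on $\eta$ gives $\bar P\ge1-\epsilon$. For $\bar Q$, bound the indicator of $\jmath_l\ge\theta_l$ by $e^{\jmath_l-\theta_l}$. Since (8) integrates to one against $P_X\times P_Y\times P_W$, we get $\bar Q\le(2\kappa)^re^{-\sum_l\theta_l}$. By data processing and convexity of the divergence, the average of $I_\pi$ is at least $\bar P\log(1/\bar Q)-\log2$. Some tree does at least as well as the average. ∎

When $(X,Y)$ consists of $d$ i.i.d. pairs $(X_i,Y_i)$, define the least loss per pair at rate $R$ by

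$$\Delta(R)=\limsup_{d\to\infty}\frac1d\left(I(X;Y)-I_{\lfloor e^{dR}\rfloor}\right).$$

Run a protocol $W$ for one pair independently on all $d$ pairs. Apply Lemma 2 with $\kappa=d$, $\tau_l=d(\mathbb E\imath_l+\delta)$ and $\theta_l=d(\mathbb E\jmath_l-\delta)$, where the means refer to one pair. If $\sum_l\theta_l<0$, use the trivial partition instead. The law of large numbers, followed by $\delta\to0$, gives

$$\Delta(R)\le I(X_1;Y_1|W)\qquad\text{whenever }R>R(W).\tag{9}$$

## IV. MAIN RESULTS

### A. The Entropy Power Inequality

**THEOREM 1:** Let $X,Y\in\mathbb R^d$ satisfy the following conditions.

- **c.1:** $(X,Y)$ is regular.
- **c.2:** On a product of open intervals carrying all its mass, $(X,Y)$ has density $a(x)b(y)\exp\sum_{i=1}^dc_i(x_i,y_i)$, where $a,b\ge0$ are measurable and each $c_i$ is $C^2$.
- **c.3:** Each $\gamma_i=\partial^2c_i/\partial x_i\partial y_i$ is positive, and $\log\gamma_i(X_i,Y_i)$ is integrable.

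Put $\bar\gamma=\exp\{d^{-1}\sum_i\mathbb E\log\gamma_i(X_i,Y_i)\}$. Then for every product channel output $W$ with $R(W)<\infty$, including a constant one,

$$e^{-2I(X;Y|W)/d}+\bar\gamma^2\,N(X|Y,W)\,N(Y|X,W)\le1.\tag{10}$$

The same holds for a regular pair with density $a(x)b(y)e^{x^TBy}$, with $\bar\gamma=|\det B|^{1/d}$.

The proof bounds the correlation of the normal scores from below by applying Lemma 1 twice. Combining a transport to the normal law with Jensen's inequality is also the idea of Rioul's proof of the classical EPI [13]. The conditioning in Step 3 is the usual one in interactive coding [14].

*Proof: Step 1: a regression function.* Let $d=1$ and let $W$ be constant. Drop the index $i$ and write $v=S_Y$. Fix $y_0$. After absorbing $e^{c(x,y_0)}$ in $a(x)$, we may assume $c(x,y_0)=0$. Since $\gamma>0$, the function $c(\cdot,y)$ is then monotone for each $y$, and so

$$e^{c(x,y)}\le e^{c(x_1,y)}+e^{c(x_2,y)}\qquad(x_1\le x\le x_2).$$

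It follows that

$$J=\Big\{x:\int(1+v(y)^2)\,b(y)e^{c(x,y)}dy<\infty\Big\}$$

is an interval. By dominated convergence, $z(x)=\int b(y)e^{c(x,y)}dy$ is continuous in its interior. That interior contains $X$ almost surely, because $\mathbb Ev(Y)^2=1$.

For $x\in J$, let $Y_x$ have density $b(y)e^{c(x,y)}/z(x)$, and put $\mu(x)=\mathbb Ev(Y_x)$. For interior points $x<x'$, the likelihood ratio

$$L(y)=e^{c(x',y)-c(x,y)}z(x)/z(x')$$

has derivative $L'(y)=L(y)\int_x^{x'}\gamma(t,y)\,dt>0$. By (7),

$$\mu(x')-\mu(x)=\operatorname{Cov}(v(Y_x),L(Y_x))\ge\iint v'(y)L'(y')H_{Y_x}(y,y')\,dy\,dy'.$$

Thus $\mu$ is nondecreasing. As $x'\downarrow x$, we have $L'(y)/(x'-x)\to\gamma(x,y)$ for each $y$. Fatou's lemma and Lemma 1 now show that, for $P_X$-almost every $x$,

$$\mu'(x)\ge\zeta(x):=N(Y_x)\exp\{\mathbb E\log v'(Y_x)+\mathbb E\log\gamma(x,Y_x)\}.$$

Set $\zeta=0$ at the remaining points. By c.1, c.3 and (6), $\log\zeta(X)$ is integrable and

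$$\exp\mathbb E\log\zeta(X)=\bar\gamma\,N(Y|X)\,N(Y)^{-1/2}.\tag{11}$$

*Step 2: the scalar inequality.* Let $\varrho=\mathbb E[S_X(X)S_Y(Y)]=\operatorname{Cov}(S_X(X),\mu(X))$. Apply (7), and then Lemma 1 to the functions $S_X'$ and $\zeta$. With (6) and (11), this gives

$$\varrho\ge\bar\gamma\,N(X)^{1/2}N(Y|X)N(Y)^{-1/2}=\bar\gamma\sqrt{N(X|Y)N(Y|X)}.$$

The equality uses $N(X)N(Y|X)=N(Y)N(X|Y)$. The two scores are standard normal, and the Gaussian law maximizes their joint entropy for given covariance. Hence

$$I(X;Y)\ge I(S_X(X);S_Y(Y))\ge-\tfrac12\log(1-\varrho^2).$$

These two bounds prove (10) for $d=1$ and constant $W$.

*Step 3: conditioning and higher dimension.* Put $W_i=(W,X_1^{i-1},Y_{i+1}^d)$. Conditioning on $W$ changes only $a$ and $b$ in c.2. Conditioning further on $X_1^{i-1},Y_{i+1}^d$ and integrating out the other coordinates leaves a density for $(X_i,Y_i)$ proportional to

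$$e^{c_i(x_i,y_i)}\Big(\int a(x)\prod_{j>i}e^{c_j(x_j,y_j)}\,dx_{i+1}^d\Big)\Big(\int b(y)\prod_{j<i}e^{c_j(x_j,y_j)}\,dy_1^{i-1}\Big).$$

The first integral does not involve $y_i$, and the second does not involve $x_i$. So Step 2 applies to almost every conditional law. The set $\mathcal K=\{(s,t):e^s+e^t\le1\}$ is convex, and averaging the exponents over $W_i$ gives

$$e^{-2I(X_i;Y_i|W_i)}+e^{2\mathbb E\log\gamma_i}\,N(X_i|Y_i,W_i)\,N(Y_i|X_i,W_i)\le1.\tag{12}$$

Only the index $i$ of c.3 was used here. Next expand $X$ in increasing order and $Y$ in decreasing order. The chain rule gives

$$\begin{aligned}I(X;Y|W)&\ge\textstyle\sum_iI(X_i;Y_i|W_i),\\ h(X|Y,W)&\le\textstyle\sum_ih(X_i|Y_i,W_i),\\ h(Y|X,W)&\le\textstyle\sum_ih(Y_i|X_i,W_i).\end{aligned}\tag{13}$$

Average the exponents in (12) over $i$, using the convexity of $\mathcal K$ again, and apply (13). This proves (10).

For the last assertion, replace $Y$ by $BY$ if $B$ is invertible. If $B$ is singular, there is nothing to prove. ∎

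**REMARK 1:** For constant $W$, dividing (10) by $N(X|Y)$ gives (3). Thus (3) applies to a natural exponential family with any base density and any prior, provided the pair is regular. Equality holds for every nonsingular scalar Gaussian pair.

To recover known inequalities, let $Y=X+Z$, where $X$ is regular and $Z$ is an independent nonsingular Gaussian vector. Then $\bar\gamma=1/N(Z)$. If $W$ is generated from $Y$ alone and $I(Y;W)<\infty$, then

$$I(X;Y|W)=I(X;Y)-I(X;W),\qquad N(X|Y,W)=\frac{N(X)N(Z)}{N(Y)},$$

and $h(Y|X,W)=h(Z)-I(Y;W)+I(X;W)$. So (10) becomes

$$N(Y)\,e^{-2I(X;W)/d}\ge N(X)\,e^{-2I(Y;W)/d}+N(Z).$$

This is Courtade's strong EPI [9]. For constant $W$ it is Shannon's EPI with one Gaussian summand.

### B. The Gaussian Limit

Let $(X,Y)$ be jointly Gaussian with nonsingular covariance. Let $\rho_1,\dots,\rho_d\in[0,1)$ be its canonical correlations, padded with zeros so that $d=\max(p,q)$. Define the concave nondecreasing functions

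$$\psi_i(t)=-\tfrac12\log(1-\rho_i^2+\rho_i^2e^{-2t}),\qquad \lambda_i(t)=\tfrac12\log\frac{1-\rho_i^2e^{-2t}}{1-\rho_i^2},$$

and put

$$\Psi(t)=\max\sum_i\psi_i(t_i),\qquad\Lambda(t)=\max\sum_i\lambda_i(t_i).$$

Both maxima are over $t_i\ge0$ with $\sum_it_i\le t$. The function $\Psi$ is the Gaussian information bottleneck curve [5]. It vanishes at zero and is Lipschitz with constant $\max_i\rho_i^2<1$.

**THEOREM 2:** For a nonsingular Gaussian pair, every product channel output $W$ with $R(W)<\infty$ satisfies

$$G(W)\le\Lambda(C(W)),\qquad G(W)\le\Psi(R(W)).\tag{14}$$

Moreover, for every $m\ge3$,

$$\Psi(\log m)-5\sqrt{\log m\,\log\log m}\ \le\ I_m\ \le\ \Psi(\log m),\tag{15}$$

and the lower bound is achieved by a tree partition of depth at most two.

*Proof:* Apply invertible affine maps to $X$ and $Y$ separately, and append independent normal coordinates to the shorter vector. This leaves $R(W)$, $G(W)$ and $C(W)$ unchanged. We may therefore assume that the pairs $(X_i,Y_i)$ are independent, with standard normal marginals and correlations $\rho_i$.

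*Upper bounds.* With $W_i$ as in Step 3 above, put

$$C_i=I(W_i;X_i|Y_i)+I(W_i;Y_i|X_i)\ge0.$$

By (13) and independence of the pairs, $\sum_iC_i\le C(W)$. Here $\gamma_i=\rho_i/(1-\rho_i^2)$ and $N(X_i|Y_i)=N(Y_i|X_i)=1-\rho_i^2$. So (12) reads

$$e^{-2I(X_i;Y_i|W_i)}\le1-\rho_i^2e^{-2C_i},$$

which is also true when $\rho_i=0$. The first line of (13) now gives $G(W)\le\sum_i\lambda_i(C_i)\le\Lambda(C(W))$.

By continuity, choose $C_i'\in[0,C_i]$ with $\sum_i\lambda_i(C_i')=G(W)$, and set $t_i=C_i'+\lambda_i(C_i')$. Substitution shows that $\psi_i(t_i)=\lambda_i(C_i')$. By (4), $\sum_it_i\le R(W)$. Hence $G(W)\le\Psi(R(W))$. Taking $W$ to be a bin label and using (5) proves the upper bound in (15).

*Lower bound.* Write $R=\log m$. If $R\le100$, then $5\sqrt{R\log R}\ge R\ge\Psi(R)$, and the trivial partition suffices. Otherwise put

$$t=2\sqrt{R\log R},\qquad\kappa=\log R,\qquad R'=R-t-\log(5\kappa)>0.$$

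Let $(t_i)$ attain $\Psi(R')$, with $t_i=0$ whenever $\rho_i=0$, so that appended coordinates are not used. Consider the single message $U$ with coordinates

$$\sqrt{1-e^{-2t_i}}\,X_i+e^{-t_i}Z_i,$$

where the $Z_i$ are independent standard normal variables. Then $I(U;X)\le R'$ and $I(U;Y)=\Psi(R')$.

For a Gaussian pair with canonical correlations $r_i$ and MI $I$, the centered information density has the law of $\sum_ir_i(\xi_i^2-\tilde\xi_i^2)/2$, with all $\xi_i,\tilde\xi_i$ independent standard normal. Its moment generating function at $u\in[-1,1]$ is

$$\prod_i(1-u^2r_i^2)^{-1/2}\le\prod_i(1-r_i^2)^{-u^2/2}=e^{u^2I}.$$

Taking $u=\pm t/(2R)$ shows that each of the events $\imath_1>R'+t$ and $\jmath_1<\Psi(R')-t$ has probability at most $1/R$.

Apply Lemma 2 with $r=1$, $\tau_1=R'+t$ and $\theta_1=\Psi(R')-t$. If $\theta_1<0$, use the trivial partition instead. There are at most $m$ bins, and $\epsilon\le3/R$. Since $\theta_1\le R$ and $\Psi$ is 1-Lipschitz,

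$$I_\pi\ge\Psi(R)-2t-3-\log(20\kappa^2)\ge\Psi(R)-5\sqrt{R\log R}.\qquad∎$$

**REMARK 2:** Suppose there are $d$ independent pairs with the same correlation $\rho$, and put $s=\rho^2/(1-\rho^2)$. Equal allocation is optimal, so Theorem 2 gives

$$I(X;Y)-I_m\ge\frac d2\log\big(1+s\,m^{-2/d}\big),\qquad\Delta(R)=\frac12\log\big(1+se^{-2R}\big).\tag{16}$$

The inequality holds for every partition, and hence for data-dependent ones. A rule that keeps at least $k_n$ of $n$ sample points in each bin, as in [3], is subject to it with $m=\lfloor n/k_n\rfloor$, whatever the sample. The two sides of (15) agree to first order when $\Psi(\log m)$ is of order $\log m$. They do not determine the decay of the loss as $m\to\infty$ in a fixed dimension.

## V. APPLICATIONS

### A. Grids and Axis-Parallel Partitions

The statistically equivalent blocks and the balanced search trees of [3] are box partitions. We compare these and grids with the optimum.

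**THEOREM 3:**

(i) For a nonsingular Gaussian pair, every grid with at most $m$ cells has $I_\pi\le\Psi(\frac12\log m)$.

(ii) For $d$ independent standard Gaussian pairs with correlation $\rho\in(0,1)$, every box partition with at most $m$ bins has $I(X;Y)-I_\pi\ge c_\rho\,d\,m^{-1/d}$, where $c_\rho>0$ depends only on $\rho$.

*Proof:* (i) One of the two marginal partitions, say that of $X$, has at most $\sqrt m$ cells. Its label $W$ satisfies $I_\pi\le I(W;Y)=G(W)$, and (14) applies.

(ii) Let $P_1,Q_1$ be the laws of one pair under $P,Q$, and let $\ell=\log(dP_1/dQ_1)$. Let $W$ be the bin label, and let $A_i\subset\mathbb R^2$ be the factor of that bin in the coordinates $(x_i,y_i)$. Put

$$Z_i=\ell(X_i,Y_i)-\log\frac{P_1(A_i)}{Q_1(A_i)},\qquad\delta_i=\mathbb EZ_i.$$

Both conditional laws on a box factor over $i$. Therefore $I(X;Y)-I_\pi=\sum_i\delta_i$, $\mathbb Ee^{-Z_i}=1$ and $\delta_i\ge I(X_i;Y_i|W)$. In particular $\delta_i=\mathbb E(e^{-Z_i}-1+Z_i)$, which is positive because $Z_i$ has a density.

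Suppose $\delta_i\le1$. By Stirling's bound for the gamma function, $\exp\{-(e^{-z}-1+z)/\delta_i\}$ has integral at most $3\sqrt{\delta_i}$. Comparing the density of $Z_i$ with this function gives

$$h(Z_i)\le1+\log(3\sqrt{\delta_i}).$$

On the other hand, $\ell$ is quadratic in $x$ and hence at most two-to-one, so

$$h(Z_i)\ge h(Z_i|Y_i,W)\ge h(X_i|Y_i,W)+\mathbb E\log|\partial_x\ell|-\log2.$$

The expectation is finite, since $\partial_x\ell(X_i,Y_i)$ is a nondegenerate normal variable. Add the corresponding bound with $x$ and $y$ exchanged, and use

$$h(X_i|Y_i,W)+h(Y_i|X_i,W)\ge h(X_i,Y_i)-I(X_i,Y_i;W)-1.$$

We obtain $\delta_i\ge c_\rho e^{-I(X_i,Y_i;W)}$. With $c_\rho\le1$, this also covers $\delta_i>1$. Independence gives $\sum_iI(X_i,Y_i;W)\le\log m$, and Jensen's inequality finishes the proof. ∎

Thus a grid with $m^2$ cells retains no more than a tree with $m$ bins, up to the remainder in (15). For long Gaussian blocks at high rate, the optimal loss per pair is of order $e^{-2R}$, whereas grids and box partitions lose at least a constant times $e^{-R}$. The full gain of non-product partitions therefore requires bins that are not axis-parallel.

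### B. Totally Positive Sources

For a bivariate density $f$, the mixed derivative $\gamma=\partial_x\partial_y\log f$ is the local dependence function of Holland and Wang [15]. The condition $\gamma>0$ is a strict form of total positivity of order two. Put

$$\Gamma=\frac1{2\pi e}\exp\{h(X_1,Y_1)+\mathbb E\log\gamma(X_1,Y_1)\}.$$

**THEOREM 4:** Let $(X,Y)$ consist of $d$ i.i.d. regular pairs. Suppose their density $f$ is positive and $C^2$ on an open rectangle, possibly unbounded, and zero elsewhere. Suppose also that $\gamma>0$ and that $\log\gamma(X_1,Y_1)$ is integrable. Then for all $d$ and $m$,

$$I(X;Y)-I_m\ge\frac d2\log\big(1+\Gamma^2m^{-2/d}\big).\tag{17}$$

If the rectangle is $(0,1)^2$, and $f$ is positive and $C^2$ with $\gamma>0$ on its closure, then the bound is tight at high rate:

$$\lim_{R\to\infty}e^{2R}\Delta(R)=\Gamma^2/2.$$

*Proof:* Multiply (10) by $e^{2I(X;Y|W)/d}$ and use

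$$h(X|Y,W)+h(Y|X,W)+I(X;Y|W)=h(X,Y)-R(W).$$

This gives $e^{2I(X;Y|W)/d}\ge1+\Gamma^2e^{-2R(W)/d}$. Together with (5), it proves (17) and the lower bound on the limit.

For the upper bound we construct a protocol for one pair, and drop the index. Divide the square into $k^2$ equal squares. The first two messages reveal the square $A$ containing $(X,Y)$. Let $\gamma_A$ be the maximum of $\gamma$ on its closure, and put $\sigma_A^2=t/\gamma_A$ for a small $t>0$. The next two messages are $U=X+\sigma_AZ_1$ and $V=Y+\sigma_AZ_2$, with independent standard normal $Z_1,Z_2$. Let $W=(A,U,V)$.

The entropy of a regular vector is continuous under vanishing Gaussian noise. Hence, as $t\to0$,

$$R(W)=H(A)+h(U,V|A)-\mathbb E\log(2\pi e\sigma_A^2)=\log(\Gamma_k/t)+o(1).$$

Here $\Gamma_k$ is defined like $\Gamma$ with $\gamma_A$ in place of $\gamma$, and $\Gamma_k\to\Gamma$ as $k\to\infty$.

Let $(u,v)$ be the point of the closure of $A$ nearest to $(U,V)$, and put

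$$\xi=\log\frac{f(X,Y)f(u,v)}{f(X,v)f(u,Y)}=\int_u^X\!\!\int_v^Y\gamma.$$

Then $|\xi|\le t|Z_1Z_2|$. Reweighting the conditional law of $(X,Y)$ given $W$ by $e^{-\xi}$ produces a product measure. Consequently

$$I(X;Y|W)\le\mathbb E\big[\xi+\log\mathbb E(e^{-\xi}|W)\big]\le\mathbb E[\xi+e^{-\xi}-1]\le\tfrac12\mathbb E[\xi^2e^{|\xi|}]\le\tfrac12t^2(1+o(1)).$$

Fix $\delta>0$ and take $t=(1+\delta)\Gamma_ke^{-R}$. For large $R$ we have $R(W)<R$, so (9) gives $\limsup_{R\to\infty}e^{2R}\Delta(R)\le(1+\delta)^2\Gamma_k^2/2$. Let $\delta\to0$ and $k\to\infty$. ∎

### C. Interactive Testing and Key Generation

Two parties observe the two components $\mathbf X$ and $\mathbf Y$ of $n$ i.i.d. copies of a nonsingular Gaussian pair. They may randomize privately and exchange any number of messages, which may grow with $n$. The transcript $W$ takes at most $e^{nR}$ values, where $R>0$.

In *testing against independence*, one party decides between $P^n$ and $Q^n$. The error probability under $P^n$ must vanish, and the exponent of the error probability under $Q^n$ is to be maximized.

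In *key generation*, the parties compute keys $K_1,K_2$ in a set of size $e^{O(n)}$, with $\mathbb P(K_1\ne K_2)\to0$ and $I(K_1;W)=o(n)$. The key rate is $\liminf H(K_1)/n$.

**THEOREM 5:** In this setting the optimal testing exponent is $\Psi(R)$ and the optimal key rate is $\Lambda(R)$. Both are the same as with a single message.

*Proof:* By concavity, the two curves for $n$ copies are $n\Psi(t/n)$ and $n\Lambda(t/n)$.

For testing, append the decision to the transcript. The result is a product channel output of rate at most $nR+\log2$. If the two error probabilities are $\alpha_n\to0$ and $\beta_n$, then data processing, (5) and (14) give

$$(1-\alpha_n)\log(1/\beta_n)-\log2\le n\Psi(R)+\log2.$$

For achievability, take the Gaussian message from the proof of Theorem 2 at a rate below $R$. Accept $P^n$ on the set $E$ of Lemma 2, with thresholds chosen as for (9). By Markov's inequality, some tree has both error probabilities at most three times their averages. This achieves every exponent below $\Psi(R)$ with one message.

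For key generation we use the standard reduction, as in [7]. The pair $W'=(W,K_1)$ is a product channel output. Given $W$, the variables $K_1,\mathbf X,\mathbf Y,K_2$ form a Markov chain in this order. By (4), (5) and Fano's inequality,

$$\begin{aligned}G(W')&=G(W)+I(K_1;\mathbf Y|W)\ge I(K_1;K_2|W)\ge H(K_1)-o(n),\\ C(W')&=C(W)+I(K_1;\mathbf X|\mathbf Y,W)\le H(W)+H(K_1|K_2)\le nR+o(n).\end{aligned}$$

So (14) gives $H(K_1)\le n\Lambda(R)+o(n)$. Conversely, Watanabe and Oohama [16] show that, for a scalar Gaussian pair with correlation $\rho_i$, one message of rate $t$ achieves every key rate below $\lambda_i(t)$. Applying their scheme separately to the canonical pairs achieves every rate below $\Lambda(R)$. ∎

## REFERENCES

[1] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[2] G. A. Darbellay and I. Vajda, "Estimation of the information by an adaptive partitioning of the observation space," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

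[3] J. Silva and S. Narayanan, "On data-driven histogram-based estimation for mutual information," in *Proc. IEEE ISIT*, 2010.

[4] R. Ahlswede and I. Csiszár, "Hypothesis testing with communication constraints," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[5] G. Chechik, A. Globerson, N. Tishby, and Y. Weiss, "Information bottleneck for Gaussian variables," *J. Mach. Learn. Res.*, vol. 6, 2005.

[6] Y. Xiang and Y.-H. Kim, "Interactive hypothesis testing against independence," in *Proc. IEEE ISIT*, 2013.

[7] J. Liu, P. Cuff, and S. Verdú, "Secret key generation with limited interaction," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[8] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. ACM STOC*, 2019.

[9] T. A. Courtade, "A strong entropy power inequality," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[10] M. M. Prabhakaran and V. M. Prabhakaran, "Rényi information complexity and an information theoretic characterization of the partition bound," in *Proc. ICALP*, 2016.

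[11] E. L. Lehmann, "Some concepts of dependence," *Ann. Math. Statist.*, vol. 37, 1966.

[12] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[13] O. Rioul, "Yet another proof of the entropy power inequality," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[14] A. H. Kaspi, "Two-way source coding with a fidelity criterion," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[15] P. W. Holland and Y. J. Wang, "Dependence function for continuous bivariate densities," *Commun. Statist. Theory Methods*, vol. 16, 1987.

[16] S. Watanabe and Y. Oohama, "Secret key agreement from correlated Gaussian sources by rate limited public communication," *IEICE Trans. Fundamentals*, vol. E93-A, 2010.
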